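# Limits of Multiplier Feedback for the Projected Gradient Method in Conic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proportional-integral projected gradient method (PIPG) solves conic optimization problems by feeding the constraint residual back into a projected gradient step. For smooth, strongly convex problems with a saddle point, and with vanishing step sizes, its squared constraint violations $d_j$ satisfy $\sum_j j^2d_j<\infty$. This yields its $O(1/k^3)$ rate. We determine how far a redesign of the feedback can take this result when the step size is constant. First, a second integrator recovers the bound. Second, the exponent cannot be improved. For every deterministic controller that observes only the residuals, and every $k$, there is a high-dimensional quadratic program on which $\sum_{j\ge k}j^2d_j$ exceeds a positive constant independent of $k$ and $\sum_{j\ge k}d_j^{1/3}$ is arbitrarily large. It also follows that the known weighted bound on the gradients queried by Nesterov's method is optimal, up to a constant, among deterministic first-order methods in unrestricted dimension.

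## 1 Introduction

A conic optimization problem has the form

$$
\underset{z}{\text{minimize}}\ \ f(z)\qquad\text{subject to}\quad Hz-g\in\mathbb K,\quad z\in\mathbb D. \tag{1}
$$

Here $\mathbb K\subset\mathbb R^m$ is a closed convex cone, $\mathbb D\subset\mathbb R^n$ is a closed convex set, $H\in\mathbb R^{m\times n}$ and $g\in\mathbb R^m$. Throughout, $f$ is smooth and strongly convex, and the Lagrangian has a saddle point.

Yu et al. (2021) approach problem (1) through feedback control. The system to be controlled is the projected gradient step

$$
z^j=\pi_{\mathbb D}\big[z^{j-1}-\alpha_j(\nabla f(z^{j-1})+H^\top w^j)\big],\qquad y^j=Hz^j-g. \tag{2}
$$

Its input is the multiplier $w^j$ and its output is the residual $y^j$. Their method, PIPG, closes the loop with a proportional-integral controller. Let $d_j$ be half the squared distance from $y^j$ to $\mathbb K$. With step sizes $\alpha_j$ of order $1/j$, they prove that

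$$
\sum_{j\ge1}j^2d_j<\infty, \tag{3}
$$

and deduce an $O(1/k^3)$ rate for the squared violation of an averaged point.

For averaged points, the exponent 3 is not the best possible: $O(1/k^4)$ is known for equality constraints (Malitsky, 2017). However, (3) also bounds the violations that the system actually goes through. These are the relevant ones when (2) is a physical process, or a group of agents responding to prices (Hauswirth et al., 2021). In that situation the designer chooses the controller, but cannot average the state or shrink the step size.

This raises two questions. Can a controller achieve (3) with a constant step size? Can a more elaborate controller achieve more? We show that the answers are yes and, for deterministic controllers, no.

1. PIPG with a second integrator satisfies (3) with a constant step size. It also gives an $O(1/k^2)$ primal-dual gap and an $O(1/k^4)$ squared violation at an averaged point (Theorem 1).
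2. With a constant step size, no deterministic controller can guarantee a uniform bound in (3) with weights $\omega_j$ such that $\omega_j/j^2\to\infty$. None can even keep $\sum_j d_j^{1/3}$ uniformly bounded (Theorem 2).
3. With a constant step size, no deterministic controller can guarantee $d_k=o(1/(k^2\ln k))$ uniformly over problems (Theorem 3).

The controllers in the lower bounds may be nonlinear and time-varying, may have unlimited memory, and may know a bound on the size of the solution. The hard problems are quadratic programs over the nonnegative orthant, and their dimension is unrestricted. Table 1 summarizes the results.

**Table 1.** Worst-case guarantees on the squared constraint violation.

| Quantity | PIPG, vanishing step | Algorithm 1, constant step | Any deterministic controller, constant step |
|---|---|---|---|
| $\sum_{j\ge k}j^2d_j$ | $O(1)$ | $O(1)$ | $\Omega(1)$ for every $k$ |
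| $\sum_j d_j^{\,p}$ | bounded for $p>1/3$ | bounded for $p>1/3$ | unbounded for $p\le1/3$ |
| $d_k$ | $O(1/k^2)$ | $O(1/k^2)$ | not $o(1/(k^2\ln k))$ |
| averaged point | $O(1/k^3)$ | $O(1/k^4)$ | not studied here |

*The PIPG column lists what follows directly from Yu et al. (2021).*

Section 2 fixes the model and reviews earlier work. Section 3 presents the new controller and the lower bounds. Section 4 gives two applications, and Section 5 concludes. All proofs are in the appendices.

## 2 Preliminaries and related work

### 2.1 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $[\cdot]_+$ for the entrywise positive part, and $\pi_{\mathbb S}$ for the projection onto a closed convex set $\mathbb S$. The polar cone of $\mathbb K$ is $\mathbb K^\circ=\{w:\langle w,y\rangle\le0\ \ \forall y\in\mathbb K\}$. We let

$$
d_{\mathbb K}(y)=\tfrac12\|y-\pi_{\mathbb K}[y]\|^2,\qquad d_j=d_{\mathbb K}(y^j),\qquad L(z,w)=f(z)+\langle Hz-g,w\rangle .
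$$

We use three standard facts (Bauschke and Combettes, 2017; Nesterov, 2018).

- **(F1)** A point $p\in\mathbb S$ equals $\pi_{\mathbb S}[x]$ if and only if $\langle x-p,s-p\rangle\le0$ for all $s\in\mathbb S$. Hence the projections $p,p'$ of $x,x'$ satisfy $\langle (x-x')-(p-p'),p-p'\rangle\ge0$.
- **(F2)** The vector $x-\pi_{\mathbb K^\circ}[x]$ lies in $\mathbb K$ and is orthogonal to $\pi_{\mathbb K^\circ}[x]$.
- **(F3)** If $f$ is $\mu$-strongly convex and $\lambda$-smooth, then $\langle\nabla f(z)-\nabla f(z'),z-z'\rangle$ is at least $\mu\|z-z'\|^2$ and at least $\lambda^{-1}\|\nabla f(z)-\nabla f(z')\|^2$.

Throughout, $\sigma>0$ is an upper bound on $\|H\|^2$, and $y^0=Hz^0-g$.

**Definition 1.** A *controller* is a sequence of deterministic maps $(y^0,\dots,y^{j-1})\mapsto w^j\in\mathbb R^m$, $j\ge1$. The maps may depend on $m,n,\mathbb D,\mathbb K,z^0,\mu,\lambda,\sigma$, on the step sizes, and on given bounds on the norm of a saddle point. They do not otherwise depend on $f$, $H$ or $g$.

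### 2.2 Related work

#### 2.2.1 Proportional-integral projected gradient method

In the present notation, PIPG is the controller

$$
w^j=\pi_{\mathbb K^\circ}[v^{j-1}+\beta_jy^{j-1}],\qquad v^j=w^j+\beta_j(y^j-y^{j-1}).
$$

With constant gains it is equivalent to the primal-dual hybrid gradient method (Chambolle and Pock, 2016). Bound (3) is obtained in Appendix D of Yu et al. (2021), with $\alpha_j$ of order $1/j$ and $\beta_j$ of order $j$.

#### 2.2.2 Other multiplier updates

Proportional-integral and PID multiplier updates are also studied by Stooke et al. (2020), Sohrabi et al. (2024) and Centorrino et al. (2026). The accelerated primal-dual methods of Malitsky (2017) and Tran-Dinh and Zhu (2020) change the primal update, through vanishing steps or averaging. Accelerated dual methods minimize the Lagrangian in each iteration, either exactly (Beck and Teboulle, 2014) or to a controlled accuracy (Devolder et al., 2014). Our controller leaves (2) unchanged and takes one step of it per multiplier update.

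#### 2.2.3 Lower bounds and gradient norms

Oracle lower bounds for problem (1), such as those of Ouyang and Xu (2021), concern one output point. They charge nothing for the violations incurred on the way to it.

When (2) minimizes the Lagrangian exactly, $y^j$ is the gradient of the dual function at $w^j$. For smooth convex minimization, Shi et al. (2022) prove the analogue of (3) for Nesterov's method. At one prescribed iteration, a squared gradient norm of order $1/k^4$ can be reached by following that method with the one of Kim and Fessler (2021).

The closest lower bounds concern methods that do not know their horizon. Tsai et al. (2026) treat gradient descent with predetermined step sizes. Vernimmen and Glineur (2026) treat the last-iterate gradient norm of nonadaptive linear-span methods. Both use the fact that the coefficients are fixed in advance. Our lower bounds apply to adaptive methods, and to sums along the trajectory.

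## 3 Optimal multiplier feedback

We make the following assumption on problem (1).

**Assumption 1.**

1. Function $f$ is $\mu$-strongly convex and $\lambda$-smooth, with $0<\mu\le\lambda$, and $\|H\|^2\le\sigma$.
2. Set $\mathbb D$ and cone $\mathbb K$ are closed and convex.
3. There is a saddle point $(z^\star,w^\star)\in\mathbb D\times\mathbb K^\circ$, meaning that $L(z^\star,w)\le L(z^\star,w^\star)\le L(z,w^\star)$ for all $z\in\mathbb D$ and $w\in\mathbb K^\circ$.

### 3.1 A controller for constant step sizes

Algorithm 1 describes the controller.

> **Algorithm 1** (PIPG with a second integrator)
>
> **Input:** $\alpha,\beta,\gamma>0$ and $z^0\in\mathbb D$. Set $u^0=v^0=0$ and $t_j=j+1/\gamma$.
>
> **For** $j=1,2,\dots$
>
> 1. $w^j=\pi_{\mathbb K^\circ}[v^{j-1}+\beta y^{j-1}]$
> 2. Apply $w^j$ to system (2) with $\alpha_j=\alpha$, and observe $y^j$
> 3. $q^j=w^j+\beta(y^j-y^{j-1})$
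> 4. $u^j=u^{j-1}+\gamma t_j(q^j-v^{j-1})$
> 5. $v^j=q^j+\frac{2}{t_j+2}(u^j-q^j)$

Replacing line 5 by $v^j=q^j$ gives PIPG with constant gains. If $\mathbb K=\{0\}$, then $q^j-v^{j-1}=\beta y^j$. So $u^j$ integrates the residual, and line 5 feeds this integral into the integrator $v^j$.

**Remark 1.** Lines 4 and 5 follow the three-sequence form of acceleration in Nesterov (2005). The difficulty here is that $y^j$ is not a dual gradient, because $z^j$ lags behind the minimizer of $L(\cdot,w^j)$.

We control this lag with the following lemma. Estimates of this type are standard for primal-dual splitting (Condat, 2013).

**Lemma 1.** *Suppose that Assumption 1 holds, $0<\alpha\le1/\lambda$ and $\beta=1/(4\alpha\sigma)$. Let $\Psi$ be the map $(z^{j-1},v^{j-1})\mapsto(z^j,q^j)$ defined by lines 1–3. Then $\Psi(z^\star,w^\star)=(z^\star,w^\star)$. If $\Psi(z,v)=(z_+,q)$ and $\Psi(z',v')=(z'_+,q')$, then*

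$$
\|z_+-z_+'\|^2+\tfrac\alpha\beta\|q-q'\|^2\le\big(1-\tfrac{\alpha\mu}2\big)\|z-z'\|^2+\tfrac\alpha\beta\|v-v'\|^2 .
$$

*Proof.* See Appendix A.

**Theorem 1.** *Suppose that Assumption 1 holds. Run Algorithm 1 with $0<\alpha\le1/\lambda$, $\beta=1/(4\alpha\sigma)$ and $\gamma=\alpha\mu/800$. Let*

$$
V=\|z^0-z^\star\|^2+4\alpha^2\sigma\|w^\star\|^2,\qquad \bar z^k=\frac{\sum_{j=1}^kt_jz^j}{\sum_{j=1}^kt_j}.
$$

*Then*

$$
\sum_{j\ge1}j^2d_j\le\frac{2\sigma V}{\gamma^3},
$$

*and for all $k\ge1$,*

$$
d_{\mathbb K}(H\bar z^k-g)\le\frac{7\sigma V}{\gamma^4k^4},\qquad L(\bar z^k,w^\star)-L(z^\star,w^k)\le\frac{V}{5\alpha\gamma^3k^2}.
$$

*Proof.* See Appendix B.

We have not optimized the numerical constants.

### 3.2 Lower bounds for all controllers

Fix $\mu,\sigma,R,\eta>0$ and any step sizes $\alpha_j\in(0,1/\mu]$. Let $\mathcal P$ be the class of problems (1), in all dimensions, with

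$$
f(z)=\tfrac\mu2\|z\|^2+\langle c,z\rangle,\qquad \mathbb D=\mathbb R^n_+,\qquad \mathbb K=\{0\},\qquad \|H\|^2\le\sigma,
$$

that have a saddle point with $\|w^\star\|\le R$ and $\|z^\star\|\le\eta$. We start system (2) at $z^0=0$. These problems satisfy Assumption 1 for every $\lambda\ge\mu$, and on them $d_j=\frac12\|y^j\|^2$.

The hard problem has $N$ stages. In each stage the controller must move the multiplier a distance $\rho$, of order $R/\sqrt N$, before the direction of the next stage becomes visible. Whenever it covers a fraction $\Delta$ of a stage in one iteration, a new variable leaves its bound. This causes a residual proportional to $\rho\Delta^{3/2}$, but adds only $O(\rho^2\Delta)$ to $\|w^\star\|^2$. So the problem can penalize every advance while $w^\star$ stays bounded. A controller that does not finish the stages is left with a small residual that persists.

**Lemma 2.** *Fix a controller and a sufficiently large integer $N$. Let $T=\lfloor\exp N\rfloor$ and $\rho=R/\sqrt{20N}$. There are a problem $P\in\mathcal P$ and numbers $\Delta_1,\dots,\Delta_T\in[0,1]$ with the following properties.*

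*(a) On $P$, we have $\|y^j\|\ge\frac\sigma6\alpha_j\rho\,\Delta_j^{3/2}$ for $1\le j\le T$.*

*(b) Either $\sum_{j=1}^T\Delta_j=N$, or on $P$ we have $\|y^j\|\ge\sqrt{\sigma/6}\;2^{-N}/N$ for $1\le j\le T$.*

*(c) For each $1\le j\le T$, there is a problem $P_j\in\mathcal P$ on which $\|y^j\|\ge\frac\sigma6\alpha_j\rho\,\Delta_j$.*

*Proof.* See Appendix C.

**Remark 2.** Choosing new directions orthogonal to all past inputs is the resisting oracle technique of Nemirovsky and Yudin (1983). Orthogonal stages at geometrically separated scales also appear in the path length bounds of Gupta et al. (2021). Part (c) is close in spirit to the one-sided Huber examples of Vernimmen and Glineur (2026). The new ingredient is the penalty in part (a), which produces the exponent 3.

Parts (a) and (b) give the main result.

**Theorem 2.** *For every controller, every $k\ge1$ and every $M>0$, there is a problem in $\mathcal P$ on which*

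$$
\sum_{j\ge k}\frac{j^2d_j}{\alpha_j^2}\ge\frac{\sigma^2R^2}{2000}\qquad\text{and}\qquad\sum_{j\ge k}\Big(\frac{d_j}{\alpha_j^2}\Big)^{1/3}\ge M .
$$

*Proof.* See Appendix D.

For a constant step size $\alpha$ and $\eta\le\alpha\sqrt\sigma R$, Theorems 1 and 2 together show that, for every $k$,

$$
\frac{\alpha^2\sigma^2R^2}{2000}\ \le\ \inf_{\text{controllers}}\ \sup_{\mathcal P}\ \sum_{j\ge k}j^2d_j\ \le\ 10\Big(\frac{800}{\alpha\mu}\Big)^3\alpha^2\sigma^2R^2. \tag{4}
$$

Thus, even if the controller may spend any fixed number of iterations exploring at no cost, it gains at most a factor that depends only on $\alpha\mu$.

Part (c) shows that the exponent 3 cannot be guaranteed at every individual iterate.

**Theorem 3.** *For every controller,*

$$
\limsup_{k\to\infty}\ \frac{k^2\ln k}{\alpha_k^2}\ \sup_{\mathcal P}d_k\ \ge\ \frac{\sigma^2R^2}{6000}.
$$

*Proof.* See Appendix D.

Theorem 1 gives $d_k=O(1/k^2)$. For constant step sizes, Theorem 3 is therefore tight up to the factor $\ln k$.

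**Remark 3.** The lower bounds weaken as $\alpha_j\to0$, and they do not show that (3) is tight for the vanishing steps of Yu et al. (2021). They show that small steps are necessary for any improvement. For example, a uniform bound on $\sum_jj^{2+\delta}d_j$ with $\delta>0$ requires $\liminf_j j^{\delta/2}\alpha_j<\infty$.

## 4 Applications

### 4.1 Accumulated constraint violation

If $Hz-g\in\mathbb K$ describes the capacity of a shared resource, a natural cost is the sum of the distances $\sqrt{2d_j}$. The second bound in Theorem 2 determines the optimal exponent for such costs.

**Corollary 1.** *Let the step size be constant, with $0<\alpha\le1/\lambda$. Consider guarantees that hold uniformly over all problems satisfying Assumption 1 with $\|z^0-z^\star\|\le\eta$ and $\|w^\star\|\le R$.*

1. *For $p>0$, some controller keeps $\sum_jd_j^{\,p}$ bounded if and only if $p>1/3$.*
2. *Algorithm 1, tuned as in Theorem 1, guarantees $\sum_{j\ge k}\sqrt{d_j}=O(k^{-1/2})$. No controller guarantees $O(k^{-1/2-\delta})$ for any $\delta>0$.*

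*Proof.* See Appendix E.

### 4.2 Gradients queried by first-order methods

A deterministic first-order method minimizes a function $\varphi$ by choosing each query $w^j$ from the values and gradients at its earlier queries.

**Corollary 2.** *Let $\mathcal F$ be the class of $\sigma$-smooth convex functions, in all dimensions, that have a minimizer of norm at most $R$. For every deterministic first-order method, every $k\ge1$ and every $M>0$, there is $\varphi\in\mathcal F$ with*

$$
\sum_{j\ge k}j^2\|\nabla\varphi(w^j)\|^2\ge\frac{\sigma^2R^2}{1000},\qquad\sum_{j\ge k}\|\nabla\varphi(w^j)\|^{2/3}\ge M .
$$

*Moreover, $\limsup_{k\to\infty}k^2\ln k\,\sup_{\varphi\in\mathcal F}\|\nabla\varphi(w^k)\|^2\ge\sigma^2R^2/3000$.*

*Proof.* See Appendix E.

Nesterov's method, started at the origin with step size $1/(3\sigma)$, satisfies $\sum_jj^2\|\nabla\varphi(w^j)\|^2=O(\sigma^2R^2)$ (Shi et al., 2022). By Corollary 2, no deterministic first-order method improves the order of the weights $j^2$.

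## 5 Conclusions

For smooth, strongly convex conic problems and a constant step size, the exponent 3 of PIPG is the limit of deterministic residual feedback along the trajectory. A controller with two integrators attains it.

Several questions remain. The two sides of (4) differ by a factor of order $(\alpha\mu)^{-3}$, and the bounds for individual iterates differ by a factor $\ln k$. Our lower bounds also do not cover randomized controllers, controllers that know $H$, or problems of fixed dimension.

## Appendix A. Proof of Lemma 1

In this appendix and the next we normalize the problem. Replace $(f,H,g)$ by $\big(\alpha f,\ H/(2\sqrt\sigma),\ g/(2\sqrt\sigma)\big)$, and multiply $w^j,q^j,u^j,v^j,w^\star$ by $2\alpha\sqrt\sigma=\sqrt{\alpha/\beta}$. This leaves $z^j$ unchanged, multiplies $L$ by $\alpha$, and divides the violations $d_{\mathbb K}$ by $4\sigma$.

Let $\nu=\alpha\mu\in(0,1]$, computed before normalization, so that $\gamma=\nu/800$. After normalization, $f$ is $\nu$-strongly convex and $1$-smooth, and

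$$
\alpha=\beta=1,\qquad \|H\|\le\tfrac12,\qquad V=\|z^0-z^\star\|^2+\|w^\star\|^2 .
$$

The saddle point inequalities give $\langle Hz^\star-g,w-w^\star\rangle\le0$ on $\mathbb K^\circ$ and $\langle\nabla f(z^\star)+H^\top w^\star,z-z^\star\rangle\ge0$ on $\mathbb D$. By (F1), $(z^\star,w^\star)$ is a fixed point of $\Psi$.

Let a hat denote the difference of a quantity between the two evaluations of $\Psi$. Put $h=\nabla f(z)-\nabla f(z')$ and $x=\hat z_+-\hat z$. By (F1),

$$
\langle\hat v+H\hat z-\hat w,\hat w\rangle\ge0,\qquad\langle\hat z-h-H^\top\hat w-\hat z_+,\hat z_+\rangle\ge0 .
$$

Adding these inequalities and doubling gives

$$
0\le2\langle\hat v-\hat w,\hat w\rangle-2\langle Hx,\hat w\rangle-2\langle x,\hat z_+\rangle-2\langle h,\hat z_+\rangle .
$$

Since $\hat q=\hat w+Hx$, the four terms satisfy

$$
\begin{aligned}
2\langle\hat v-\hat w,\hat w\rangle&\le\|\hat v\|^2-\|\hat w\|^2,\\
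-2\langle Hx,\hat w\rangle&\le\|\hat w\|^2-\|\hat q\|^2+\tfrac14\|x\|^2,\\
-2\langle x,\hat z_+\rangle&=\|\hat z\|^2-\|\hat z_+\|^2-\|x\|^2,\\
-2\langle h,\hat z_+\rangle&\le-2\langle h,\hat z\rangle+\tfrac43\|h\|^2+\tfrac34\|x\|^2\le-\tfrac{2\nu}3\|\hat z\|^2+\tfrac34\|x\|^2,
\end{aligned}
$$

where the last step uses (F3). Adding the four lines proves the lemma. ∎

## Appendix B. Proof of Theorem 1

We use the normalization of Appendix A. Let $L^\star=L(z^\star,w^\star)$, $A_j=t_j(t_j+1)/2$ and $\tau_j=2/(t_j+2)$. Then

$$
A_{j+1}-A_j=t_{j+1},\qquad A_j=(1-\tau_j)A_{j+1},\qquad t_j^2\le2A_j,\qquad\tau_j\le2\gamma,\qquad\sum_{j\ge1}\frac1{A_j}\le2\gamma .
$$

For $j\ge1$, define

$$
\delta^j=z^j-z^{j-1},\qquad r^j=q^j-v^{j-1},\qquad X_j=A_j\|\delta^j\|^2,\qquad S_j=A_j\|r^j\|^2,
$$

$$
G_j=L^\star-L(z^j,w^j),\qquad\Gamma_j=L(z^j,w^\star)-L^\star\ge0,\qquad\Lambda_j=L^\star-L(z^\star,w^j)\ge0 .
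$$

Finally, let

$$
\mathcal X_k=\sum_{j=1}^kX_j,\qquad\mathcal S_k=\sum_{j=1}^kS_j,\qquad U_k=\max_{0\le j\le k}\|u^j-w^\star\|,\qquad\Phi_k=A_k\Lambda_k+\sum_{j=1}^kt_j\Gamma_j .
$$

**Step 1: basic inequalities.** We have $y^j-r^j=v^{j-1}+y^{j-1}-w^j$. By (F2), this vector lies in $\mathbb K$ and is orthogonal to $w^j$. Hence

$$
y^j-r^j\in\mathbb K,\qquad\langle y^j,w-w^j\rangle\le\langle r^j,w-w^j\rangle\quad\text{for all }w\in\mathbb K^\circ. \tag{B.1}
$$

Applying (F1) to (2) gives, for $z\in\mathbb D$,

$$
\langle\nabla f(z^j)+H^\top w^j,z-z^j\rangle\ge\langle\nabla f(z^j)-\nabla f(z^{j-1})-\delta^j,z-z^j\rangle .
$$

By (F3), $\|\nabla f(z^j)-\nabla f(z^{j-1})-\delta^j\|\le\|\delta^j\|$. Strong convexity now gives

$$
L(z,w^j)\ge L(z^j,w^j)-\|\delta^j\|\,\|z-z^j\|+\tfrac\nu2\|z-z^j\|^2\quad\text{for all }z\in\mathbb D. \tag{B.2}
$$

Taking $z=z^\star$ and minimizing the right side over $\|z^\star-z^j\|$ shows that

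$$
A_jG_j\ge A_j\Lambda_j-X_j/\nu. \tag{B.3}
$$

Lemma 1 gives $\|z^1-z^\star\|^2+\|q^1-w^\star\|^2\le V$. Hence $\|\delta^1\|^2+\|r^1\|^2\le4V$. Since $w^1=q^1-H\delta^1$, also $\|w^1-w^\star\|\le2\sqrt V$. Using (B.1), $A_1\le\gamma^{-2}$ and $u^1=(1+\gamma)r^1$, we obtain

$$
X_1+S_1\le\frac{4V}{\gamma^2},\qquad G_1+\Gamma_1=\langle y^1,w^\star-w^1\rangle\le4V,\qquad\|u^1-w^\star\|^2\le10V. \tag{B.4}
$$

**Step 2: progress of the multiplier.** Let $j\ge1$. By (B.1), and by (B.2) with $z=z^{j+1}$,

$$
G_{j+1}+\Gamma_{j+1}\le\langle r^{j+1},w^\star-w^{j+1}\rangle,\qquad G_{j+1}-G_j\le\|\delta^j\|\|\delta^{j+1}\|+\langle r^{j+1},w^j-w^{j+1}\rangle .
$$

Multiply these by $t_{j+1}$ and $A_j$ respectively, and add them. Line 3 gives $w^j=q^j-H\delta^j$, and line 5 gives $A_{j+1}q^{j+1}-A_jq^j=t_{j+1}u^j+A_{j+1}r^{j+1}$. Therefore

$$
\begin{aligned}
A_{j+1}G_{j+1}-A_jG_j+t_{j+1}\Gamma_{j+1}\le{}&-S_{j+1}+A_j\|\delta^j\|\|\delta^{j+1}\|+t_{j+1}\langle r^{j+1},w^\star-u^j\rangle\\
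&+\langle r^{j+1},H(A_{j+1}\delta^{j+1}-A_j\delta^j)\rangle .
\end{aligned}
$$

The second term on the right is at most $\frac12(X_j+X_{j+1})$. The fourth is at most $\frac14S_{j+1}+\frac12(X_j+X_{j+1})$. By line 4, the third is at most

$$
\frac{\|u^j-w^\star\|^2-\|u^{j+1}-w^\star\|^2}{2\gamma}+\gamma S_{j+1}.
$$

Sum over $j=1,\dots,k-1$, and use $\gamma\le\frac14$ and (B.3). By (B.4), the initial terms $A_1G_1+t_1\Gamma_1+\frac12S_1+\frac1{2\gamma}\|u^1-w^\star\|^2$ total at most $7V/\gamma^2$. So

$$
\Phi_k+\tfrac12\mathcal S_k+\frac{\|u^k-w^\star\|^2}{2\gamma}\le\frac{7V}{\gamma^2}+2\mathcal X_k+\frac{X_k}\nu. \tag{B.5}
$$

**Step 3: the lag.** Let $s^j=u^j-q^j$ for $j\ge1$, and $s^0=0$. For $j\ge1$ we have

$$
v^j-v^{j-1}=r^j+\tau_js^j,\qquad q^{j+1}-q^j=r^{j+1}+\tau_js^j .
$$

Apply Lemma 1 to $(z^j,v^j)$ and $(z^{j-1},v^{j-1})$, and multiply by $A_j$. With $p^j=A_j\tau_js^j$, this gives

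$$
(1-2\gamma)(X_{j+1}+S_{j+1})\le(1-\tfrac\nu2)X_j+S_j-2\langle r^{j+1}-r^j,p^j\rangle .
$$

Summing over $j=1,\dots,k-1$, with summation by parts in the last term, gives

$$
\begin{aligned}
(1-\tfrac\nu2)X_k+S_k+\tfrac\nu2\mathcal X_k\le{}&X_1+S_1+2\gamma(\mathcal X_k+\mathcal S_k)\\
&-2\langle r^k,p^k\rangle+2\sum_{j=1}^k\langle r^j,p^j-p^{j-1}\rangle .
\end{aligned} \tag{B.6}
$$

Let $E=\max_{j\le k}\|s^j\|$. Since $A_k\tau_k\le t_k$, we have $-2\langle r^k,p^k\rangle\le S_k+2E^2$.

Lines 4 and 5 give $s^j=(1-\tau_{j-1})s^{j-1}+(\gamma t_j-1)r^j$. Hence

$$
p^j-p^{j-1}=-\frac{t_{j-1}t_j}{(t_j+1)(t_j+2)}\,s^{j-1}+A_j\tau_j(\gamma t_j-1)r^j,
$$

and so $\langle r^j,p^j-p^{j-1}\rangle\le E\|r^j\|+2\gamma S_j$. By the Cauchy–Schwarz inequality, $\sum_{j=1}^k\|r^j\|\le\sqrt{2\gamma\mathcal S_k}$. The last term of (B.6) is therefore at most $E^2+6\gamma\mathcal S_k$.

To bound $E$, note that $q^1=u^0+r^1$ and $q^{j+1}=(1-\tau_j)q^j+\tau_ju^j+r^{j+1}$. By induction, $\|q^j-w^\star\|\le U_k+\sum_{i=1}^j\|r^i\|$ for $j\le k$. Thus

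$$
E\le2U_k+\sqrt{2\gamma\mathcal S_k},\qquad E^2\le8U_k^2+4\gamma\mathcal S_k .
$$

Substitute these bounds and (B.4) into (B.6), and use $\nu\le1$ and $2\gamma\le\nu/4$. The result is

$$
\tfrac12X_k+\tfrac\nu4\mathcal X_k\le\frac{4V}{\gamma^2}+24U_k^2+20\gamma\mathcal S_k. \tag{B.7}
$$

**Step 4: conclusion.** Multiply (B.7) by $8/\nu=1/(100\gamma)$ and insert it into (B.5). With $C=V/(20\gamma^3)$ and $\gamma\le1/800$, we get

$$
\Phi_k+\tfrac3{10}\mathcal S_k+\frac{\|u^k-w^\star\|^2}{2\gamma}\le C+\frac{U_k^2}{4\gamma}\qquad\text{for all }k\ge1 .
$$

The sequence $U_k$ is nondecreasing, and $\|u^0-w^\star\|^2/(2\gamma)\le C$. Hence $U_k^2/(2\gamma)\le C+U_k^2/(4\gamma)$. It follows that

$$
U_k^2\le4\gamma C,\qquad\Phi_k+\tfrac3{10}\mathcal S_k\le2C .
$$

By (B.1), $d_j\le\frac12\|r^j\|^2$, so $\sum_{j\le k}j^2d_j\le\mathcal S_k\le V/(3\gamma^3)$.

Let $B_k=\sum_{j=1}^kt_j\ge k^2/2$. By (B.1) and line 4, $H\bar z^k-g-u^k/(\gamma B_k)\in\mathbb K$. Since $\|u^k\|\le2U_k$,

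$$
d_{\mathbb K}(H\bar z^k-g)\le\frac{8U_k^2}{\gamma^2k^4}\le\frac{8V}{5\gamma^4k^4}.
$$

Finally, convexity of $L(\cdot,w^\star)$ and $A_k\ge k^2/2$ give

$$
L(\bar z^k,w^\star)-L(z^\star,w^k)\le\frac{2\Phi_k}{k^2}\le\frac V{5\gamma^3k^2}.
$$

Undoing the normalization multiplies the first two bounds by $4\sigma$ and the third by $1/\alpha$. ∎

## Appendix C. Proof of Lemma 2

Multiplying $(H,g)$ by a constant and dividing $w^j$ and $R$ by it leaves $z^j$ unchanged. The three claims are invariant under this scaling, so we assume $\sigma=6$. Let $\varepsilon=1/N$, and take $N\ge5$ so large that $2\varepsilon\le\eta$ and $2\mu\varepsilon\le\rho$. Let $m=2T+N+1$ and $n=T+N+1$.

On $\mathcal P$, system (2) acts entrywise. An entry $\zeta$ of $z$, with column $h$ of $H$ and linear cost $c_\zeta$, obeys

$$
\zeta^j=\big[(1-\alpha_j\mu)\zeta^{j-1}-\alpha_j(c_\zeta+\langle h,w^j\rangle)\big]_+,\qquad\zeta^0=0. \tag{C.1}
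$$

In particular, it stays at zero as long as $c_\zeta+\langle h,w^j\rangle\ge0$.

**Step 1: construction.** We build the problem while running the controller. A *fresh* vector is a unit vector in $\mathbb R^m$ that is orthogonal to all inputs produced so far and to all earlier fresh vectors. We use at most $T+N+1$ fresh vectors and $T$ inputs, so one is always available.

We will choose fresh vectors $a_1,\dots,a_N$ and $b_1,\dots,b_T$, and we set $a_{N+1}=0$. Choose $a_1$ first and let $g=-\varepsilon a_1$, so that $y^0=\varepsilon a_1$. We maintain a stage $l$ and a progress $x\in[0,1)$, starting from $l=1$ and $x=0$.

For $j=1,\dots,T$, after receiving $w^j$, do the following.

1. Set $l_j=l$, $x_j=x$, and
$$
\Delta_j=\min\big\{1,\max\{x,\langle a_l,w^j\rangle/\rho\}\big\}-x .
$$
2. Choose a fresh $b_j$. Create a variable, called *wall* $j$, with column $b_j-\sqrt{\Delta_j}\,a_l$ and cost $\rho x\sqrt{\Delta_j}$.
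3. If $x+\Delta_j<1$, replace $x$ by $x+\Delta_j$. Otherwise choose a fresh $a_{l+1}$, unless $l=N$. Create a variable, called *gate* $l$, with column $-a_l+\frac12a_{l+1}$ and cost $\rho$. Then replace $(l,x)$ by $(l+1,0)$.
4. Update all created variables by (C.1), the new ones starting from zero. Return the resulting $y^j$.

If stage $N+1$ is reached, then $\Delta_j=0$ from then on. After iteration $T$, choose the remaining $a_l$ fresh and create the remaining gates. Add one spare variable with zero column and zero cost. This defines $P$. By construction,

$$
\sum_{j:\,l_j=l}\Delta_j\le1\quad\text{for each }l\le N, \tag{C.2}
$$

with equality if gate $l$ was created during the $T$ iterations.

**Step 2: the simulated run is the true run on $P$.** It suffices to show that each variable satisfies $c_\zeta+\langle h,w^i\rangle\ge0$ at all iterations $i\le T$ before its creation. First,

$$
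\langle a_{l_j},w^i\rangle\le\rho x_j\qquad\text{for all }i<j. \tag{C.3}
$$

Indeed, if iteration $i$ belongs to an earlier stage, then $a_{l_j}$ is orthogonal to $w^i$. If it belongs to the same stage, then the stage did not end at $i$, so the progress after iteration $i$ is at least $\langle a_{l_j},w^i\rangle/\rho$.

For wall $j$ and $i<j$, we have $\langle b_j,w^i\rangle=0$. Hence

$$
c_\zeta+\langle h,w^i\rangle=\sqrt{\Delta_j}\,\big(\rho x_j-\langle a_{l_j},w^i\rangle\big)\ge0 .
$$

For gate $l$, at iterations $i$ before its creation, $\langle a_{l+1},w^i\rangle=0$, and the argument for (C.3) gives $\langle a_l,w^i\rangle\le\rho$. This proves the claim.

**Step 3: the problems $P_j$.** Choose one more fresh vector $b$. Obtain $P_j$ from $P$ by giving the spare variable the column $b-a_{l_j}$ and the cost $\rho x_j$. We regard this variable as an additional wall.

By (C.3), it stays at zero through iteration $j-1$. Hence the controller produces the same $w^1,\dots,w^j$ on $P_j$ as on $P$.

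**Step 4: $P$ and $P_j$ belong to $\mathcal P$.** Each wall has its own direction $b_i$ or $b$, and involves only one $a_l$. By (C.2), the squares of the coefficients of a given $a_l$ in the wall columns sum to at most 2. So the wall columns form a matrix of squared norm at most 3. The gate columns form a matrix of norm at most $3/2$. Thus $\|H\|^2\le3+\frac94<6$.

Let $z^\star$ have the value $2^{1-l}\varepsilon$ at gate $l$, and zero elsewhere. The sum $Hz^\star$ telescopes to $-\varepsilon a_1=g$, and $\|z^\star\|\le2\varepsilon\le\eta$.

Define $\theta_{N+1}=0$ and

$$
\theta_l=\rho+\mu2^{1-l}\varepsilon+\tfrac12\theta_{l+1},\qquad l=N,\dots,1 .
$$

Then $0\le\theta_l\le3\rho$. For $P$, let

$$
w^\star=\sum_{l=1}^N\theta_la_l+\sum_{i=1}^T\sqrt{\Delta_i}\,\theta_{l_i}b_i ,
$$

and for $P_j$ add the term $\theta_{l_j}b$.

Every wall column is orthogonal to $w^\star$, and all costs are nonnegative. The recursion for $\theta_l$ makes $\mu z^\star+c+H^\top w^\star$ vanish at the gates. So this vector is nonnegative, and it vanishes wherever $z^\star$ is positive. Hence $(z^\star,w^\star)$ is a saddle point. By (C.2),

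$$
\|w^\star\|^2\le9\rho^2(2N+1)\le20N\rho^2=R^2 .
$$

**Step 5: properties (a) and (c).** Both are trivial if $\Delta_j=0$. Otherwise $\langle a_{l_j},w^j\rangle-\rho x_j\ge\rho\Delta_j$.

Wall $j$ is the only variable whose column has a component along $b_j$. It is zero before iteration $j$, and $b_j$ is orthogonal to $g$ and $w^j$. By (C.1), on $P$,

$$
\langle b_j,y^j\rangle=\alpha_j\sqrt{\Delta_j}\,\big(\langle a_{l_j},w^j\rangle-\rho x_j\big)\ge\alpha_j\rho\,\Delta_j^{3/2}.
$$

The same calculation on $P_j$ gives $\langle b,y^j\rangle\ge\alpha_j\rho\,\Delta_j$.

**Step 6: property (b).** If gate $N$ was created during the $T$ iterations, then $\sum_j\Delta_j=N$ by (C.2). Otherwise gate $N$ is zero at all these iterations. Let

$$
\xi=\sum_{l=1}^N2^{l-N}a_l+\sum_{i=1}^T2^{l_i-N}\sqrt{\Delta_i}\,b_i .
$$

This vector is orthogonal to every column of $P$ except that of gate $N$. By (C.2), $\|\xi\|^2\le2\sum_{l=1}^N4^{l-N}<4$. For $j\le T$ we have $\langle\xi,y^j\rangle=-\langle\xi,g\rangle=2^{1-N}\varepsilon$. Therefore $\|y^j\|\ge2^{-N}/N$. ∎

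## Appendix D. Proofs of Theorems 2 and 3

Apply Lemma 2 and let $N\to\infty$. In the second case of part (b), the bound $\alpha_j\le1/\mu$ gives, on $P$,

$$
\frac{d_j}{\alpha_j^2}\ge\vartheta_N:=\frac{\mu^2\sigma\,4^{-N}}{12N^2}\qquad\text{for }1\le j\le T .
$$

Since $T=\lfloor\exp N\rfloor$,

$$
T^2\vartheta_N\to\infty,\qquad T\vartheta_N^{1/3}\to\infty. \tag{D.1}
$$

In the first case of part (b), the bounds $\Delta_j\le1$ give

$$
\sum_{j=k}^T\Delta_j\ge N-k. \tag{D.2}
$$

*Proof of Theorem 2.* We may assume $k\ge2$. In the second case, (D.1) gives both claims for large $N$.

In the first case, part (a) gives

$$
\frac{d_j}{\alpha_j^2}\ge\frac{\sigma^2R^2}{1440N}\,\Delta_j^3 .
$$

By (D.2), Hölder's inequality and $\sum_{j=2}^T1/j\le\ln T\le N$,

$$
(N-k)^3\le\Big(\sum_{j=k}^Tj^2\Delta_j^3\Big)\Big(\sum_{j=k}^T\frac1j\Big)^2\le N^2\sum_{j=k}^Tj^2\Delta_j^3 .
$$

Therefore

$$
\sum_{j\ge k}\frac{j^2d_j}{\alpha_j^2}\ge\frac{\sigma^2R^2}{1440}\Big(1-\frac kN\Big)^3,\qquad\sum_{j\ge k}\Big(\frac{d_j}{\alpha_j^2}\Big)^{1/3}\ge\Big(\frac{\sigma^2R^2}{1440N}\Big)^{1/3}(N-k).
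$$

Both claims follow for large $N$. ∎

*Proof of Theorem 3.* Let $\kappa$ be any finite number larger than the limit superior. Then there is $k\ge2$ such that $d_j/\alpha_j^2\le\kappa/(j^2\ln j)$ for all $j\ge k$ and all problems in $\mathcal P$. By (D.1), the second case of part (b) is impossible for large $N$.

Part (c) and (D.2) now give

$$
\frac{\sigma R\,(N-k)}{6\sqrt{20N}}\le\sum_{j=k}^T\frac{\sqrt{2\kappa}}{j\sqrt{\ln j}}\le\sqrt{2\kappa}\int_1^T\frac{ds}{s\sqrt{\ln s}}\le2\sqrt{2\kappa N}.
$$

Letting $N\to\infty$ yields $\kappa\ge\sigma^2R^2/5760$. ∎

## Appendix E. Proofs of the corollaries

*Proof of Corollary 1.* For $1/3<p<1$, Hölder's inequality gives

$$
\sum_jd_j^{\,p}\le\Big(\sum_jj^2d_j\Big)^p\Big(\sum_jj^{-2p/(1-p)}\Big)^{1-p},
$$

which is uniformly bounded by Theorem 1. A uniform bound for one exponent implies a uniform bound for every larger exponent. This settles $p\ge1$ and, together with Theorem 2, excludes $p\le1/3$.

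The upper bound in item 2 follows from Theorem 1 and the Cauchy–Schwarz inequality. Conversely, suppose that $\sum_{j\ge k}\sqrt{d_j}\le Ck^{-1/2-\delta}$ uniformly for all large $k$. For large $i$, Hölder's inequality gives

$$
\sum_{2^i\le j<2^{i+1}}d_j^{1/3}\le2^{i/3}\big(C2^{-i(1/2+\delta)}\big)^{2/3}=C^{2/3}2^{-2i\delta/3}.
$$

These bounds are summable in $i$, which contradicts Theorem 2. ∎

*Proof of Corollary 2.* Take $\mu=\alpha_j=1$. To a problem in $\mathcal P$, associate the function

$$
\varphi(w)=\tfrac12\big\|[-c-H^\top w]_+\big\|^2+\langle g,w\rangle .
$$

It is convex and $\sigma$-smooth. The saddle point satisfies $z^\star=[-c-H^\top w^\star]_+$ and $Hz^\star=g$, so $\nabla\varphi(w^\star)=0$ and $\varphi\in\mathcal F$.

System (2) becomes $z^j=[-c-H^\top w^j]_+$. Hence

$$
\nabla\varphi(w^j)=-y^j,\qquad\varphi(w^j)=\tfrac12\|z^j\|^2+\langle g,w^j\rangle .
$$

A first-order method is therefore a controller that is also told $\varphi(w^j)$. In Appendix C this number is determined by the variables created so far, so it can be returned together with $y^j$, and the proof is unchanged. Theorems 2 and 3 then apply with $\|\nabla\varphi(w^j)\|^2=2d_j$. ∎
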